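# Weighted Abstract Cut Packing with Few Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Abstract Cut Packing (WACP) asks for integral optimal primal and dual solutions over a lattice polyhedron whose ranks are seen only through a separation oracle. McCormick and Peis [MP11] gave a weakly polynomial algorithm. With $m$ elements, costs at most $C$ and ranks at most $r_{\max}$, their bound charges for at least $m^2\log C+m^3\log r_{\max}$ oracle calls.

We give a deterministic polynomial algorithm that, with access to meets and joins, makes $O(m\log(mr_{\max}))$ calls, whatever the costs. If the lattice is distributive, has height $h$, and is given by its poset of join-irreducibles, then $O(h\log(mr_{\max})+\log C)$ calls suffice. This can be far fewer than the number of variables. When rows may repeat, the first bound is optimal up to a factor $O(\log m)$. For $h\le m$ the same holds for the second, provided that $r_{\max}\le h^h$ and $C\le(mr_{\max})^h$. The algorithms use cutting planes, and are neither combinatorial nor strongly polynomial.

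## 1 Introduction

### 1.1 Overview

Total dual integrality guarantees that a linear program and its dual have integral optima, but does not say how to find them. Lattice polyhedra [HS78] are a broad class with this guarantee, containing shortest paths, cut covering and polymatroid intersection. Frank [Fr99] gave a greedy algorithm for monotone ranks. McCormick and Peis [MP11, Theorem 3.3] solved the general problem, WACP, in time

$$O\big((m\log C+m^2\log r_{\max}(m+\mathrm{CO}))\,(m\cdot \mathrm{CO}+h(m+h))\big),$$

where CO is the time for one separation. A separation is typically a minimum cut computation or a submodular function minimization, so we ask how many are needed.

General methods give partial answers.

- Cutting plane methods [Va96, LSW15, JLSW20] find the optimal value with $O(m\log(mCr_{\max}))$ calls. Preprocessing [FT87] reduces $\log C$ to $O(m^3)$.
- Jiang's method [Ji23] finds an optimal primal solution with $O(m^2\log\log m/\log m+m\log r_{\max})$ calls in polynomial time, or with $O(m\log(mr_{\max}))$ calls in exponential time.
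- Dadush, Végh and Zambelli [DVZ26] find exact primal and fractional dual solutions with $O(m^2\log(m/\delta))$ calls, where $\delta$ is a condition number of the whole system.

We reach Jiang's smaller count in polynomial time, and obtain an integral cut packing as well. For explicit distributive lattices we go below the number of variables, by working in a space whose dimension is the height of the lattice.

Several ideas come from earlier work. Keeping one cutting plane process alive through many phases is central to [Ji23] and to the algorithm of Ene and Nguyen [EN26] for submodular function minimization. Dual certificates are extracted from such processes in [BT85, LSW15, DVZ26]. That a large multiplier identifies a tight constraint is Tardos's principle [Ta86]. Our change of space uses Frank's separation theorem [Fr82]. Also, [LSW15] solve submodular flow in the space of vertex potentials, given a value oracle.

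The main new step is a cost reduction that commits part of the dual solution while keeping all earlier cutting planes valid (Section 3). Section 5 shows that this step can be driven from either space.

### 1.2 The WACP Model

Let $E$ be a set of $m\ge2$ elements and $(\mathcal L,\preceq,\wedge,\vee)$ a finite lattice, whose members are called *cuts*. Each cut $D$ has a set $S_D\subseteq E$, with incidence vector $a_D$, and a rank $r_D\in\mathbb Z_+$. Different cuts may have the same set. The rank function is supermodular, and

- **(C1)** $D\preceq T\preceq Q$ implies $S_D\cap S_Q\subseteq S_T$;
- **(C2)** $S_{D\wedge T}\cup S_{D\vee T}\subseteq S_D\cup S_T$.

Together these give

$$a_D+a_T\ \ge\ a_{D\wedge T}+a_{D\vee T}.\tag{Sub}$$

For $c\in\mathbb Z_+^E$ the two problems are

$$\text{(P)}\ \ \min\{c\cdot x: x\ge0,\ a_D\cdot x\ge r_D\ \ \forall D\},\qquad \text{(D)}\ \ \max\Big\{\sum_D r_Dy_D: y\ge0,\ \sum_Dy_Da_D\le c\Big\}.$$

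We assume that (P) is feasible, that is, $r_D=0$ whenever $S_D=\emptyset$. We are given bounds $C\ge2$ on the costs and $r_{\max}\ge1$ on the ranks. Every chain has at most $h\ge2$ cuts.

The oracle $\mathcal O$ is that of [MP11]. Given $x\ge0$, it either confirms feasibility or returns an arbitrary violated cut $D$ with $S_D$ and $r_D$.

Uncrossing, here as in [MP11], also needs access to the lattice. A *lattice operation* returns the meet or join of two known cuts together with its set. It does not reveal the rank.

By Birkhoff's Theorem, a distributive $\mathcal L$ is the family of nonempty ideals of a poset $V$, which consists of the join-irreducibles and a new least element $0$. Here $|V|$ is the number of cuts in a longest chain. We call $\mathcal L$ *explicit* if $V$ is given, cuts are presented as ideals, and $S_D$ can be obtained for any cut $D$ by one lattice operation. The ranks remain hidden.

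### 1.3 Results

Polynomial time refers to the bit model, with oracle calls and lattice operations at unit cost. Arithmetic operations include comparisons and rounding.

**Theorem 1.1.** *Given $\mathcal O$ and lattice operations, integral optimal solutions of (P) and (D), the latter supported on a chain, can be found in deterministic polynomial time within the following bounds.*

*(a) For every $\mathcal L$: $O(m\log(mr_{\max}))$ calls to $\mathcal O$, $O(m^4\log(mr_{\max})+m^3\log C)$ arithmetic operations, and $O(m^3\log m+m^2\log C)$ lattice operations.*

*(b) For explicit distributive $\mathcal L$: $O(h\log(mr_{\max})+\log C)$ calls to $\mathcal O$.*

**Example 1.1.** Take the $s$-$t$ cuts of a simple digraph on $k$ vertices, with any nonnegative integral supermodular ranks. Part (b) makes $O(k\log(kr_{\max})+\log C)$ calls, although (P) may have $\Theta(k^2)$ variables.

**Theorem 1.2.** *Consider an algorithm that knows $\mathcal L$ and all its sets, sees the ranks only through $\mathcal O$, and solves (P) with probability at least $2/3$. Its worst-case number of calls is*

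*(a) $\Omega(m\log(mr_{\max})/\log m)$, if sets may repeat and the height is unrestricted;*

*(b) $\Omega(k\min\{k,\ \log(kr_{\max})/\log k\})$ with $k=\min\{m,h\}$, even for explicit distributive lattices with distinct sets.*

In particular, in this model any bound on the calls that is independent of $r_{\max}$ is $\Omega(\min\{m,h\}^2)$.

## 2 Preliminaries

We treat the two parts of Theorem 1.1 together. Put $n=m$ in case (a) and $n=|V|$ in case (b). We may assume $n\le m$, since otherwise (a) implies (b). Set

$$U=r_{\max}+1,\qquad H=\min\{m,n+1\}.$$

Call a nonzero $d\in\{0,\pm1\}^E$ *short* if it has at most $H$ nonzero entries.

Let $P$ be the polytope defined by the *cut rows* $a_D\cdot x\ge r_D$, the *lower rows* $x_e\ge0$, and the *upper rows* $-x_e\ge-U$. A set of rows is *uncrossed* if its cuts form a chain.

### 2.1 Chains and Uncrossing

The next three lemmas are forms of the usual uncrossing argument [HS78].

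**Lemma 2.1.** *Let $C_1\preceq\dots\preceq C_k$ and $D$ be cuts that are tight at $x\in P$. With $2k$ lattice operations one finds cuts $N_1,\dots,N_{k+1}$, tight at $x$, such that*

$$N_1\preceq C_1\preceq N_2\preceq\dots\preceq C_k\preceq N_{k+1},\qquad a_D+\sum_i a_{C_i}=\sum_i a_{N_i}+s,$$

*where $s\in\mathbb Z^E_+$ and $s\cdot x=0$.*

*Proof.* Put $T_0=D$. For $i\le k$ let $N_i=T_{i-1}\wedge C_i$ and $T_i=T_{i-1}\vee C_i$, and let $N_{k+1}=T_k$. The order relations are immediate, and $s\ge0$ by (Sub). Supermodularity gives

$$0=(a_D\cdot x-r_D)+\sum_i(a_{C_i}\cdot x-r_{C_i})\ \ge\ \sum_i(a_{N_i}\cdot x-r_{N_i})+s\cdot x .$$

Every term on the right is nonnegative, so all are zero. ∎

**Lemma 2.2.** *The matrix of an uncrossed set of rows is totally unimodular. If it has rank $m-1$, its kernel is spanned by a short vector. The vertices of $P$ are integral, and its edges are parallel to short vectors.*

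*Proof.* By (C1), each column has consecutive ones along a chain. Such a matrix is totally unimodular, and remains so when signed unit rows are added. A one-dimensional kernel is therefore spanned by a $\{0,\pm1\}$ vector. Among $m-1$ independent rows at most $n$ are cuts, and each of the others forces a zero entry. So this vector is short.

Take $x$ in the relative interior of a face of $P$, and a maximal chain of cuts tight at $x$. Apply Lemma 2.1 to any tight cut $D$. By maximality, all $N_i$ belong to the chain. Hence $a_D$ is spanned by the chain and the tight lower rows. The affine hull of the face is thus defined by an uncrossed set of rows, which proves the last claim. ∎

**Lemma 2.3.** *Suppose at most $m$ cuts, tight at $x\in P$, carry nonnegative integer weights below $2^k$. Without knowing $x$, one can write their weighted sum as a nonnegative combination of an uncrossed set of $O(m)$ rows tight at $x$. This takes $O(m^2k)$ lattice operations and $O(m^3k)$ arithmetic operations.*

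*Proof.* Maintain a chain with positive integer weights, and weights on lower rows.

To add one copy of a cut, apply Lemma 2.1. Remove one unit from each $C_i$, give one unit to each $N_i$, and add $s$ to the weights of the lower rows. Then delete cuts of weight zero and merge neighbours with equal sets. Each coordinate changes at most twice along a chain, so at most $2m+1$ cuts remain.

Now read the given weights bit by bit, starting with the most significant. For each bit position, double all current weights and add one copy of each cut whose bit is one. ∎

### 2.2 Breaking Ties

Number the elements $1,\dots,m$ and choose a prime $p$ with $m<p\le2m$. With $K=Hp$, define

$$\bar c_e=K^Hc_e+\sum_{j=0}^{H-1}(e^j\bmod p)\,K^j .$$

Then $\bar c>0$ and $\log\|\bar c\|_1=O(\log C+n\log m)$.

**Lemma 2.4.** *If $d$ is short then $\bar c\cdot d\neq0$, and $\bar c\cdot d>0$ implies $c\cdot d\ge0$.*

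*Proof.* The integers $\delta_j=\sum_ed_e(e^j\bmod p)$ satisfy $|\delta_j|<K$. They are not all zero, because any $H$ columns of this Vandermonde matrix are independent modulo $p$. Thus $0<|\sum_j\delta_jK^j|<K^H$, and both claims follow. ∎

Fix a vertex $x^*$ of $P$ that minimizes $\bar c$. Since $\bar c>0$, we have $x^*\le r_{\max}\mathbf 1$, so no upper row is tight at $x^*$.

From now on *tight* means tight at $x^*$. For a row $j$, let $a_j$ be its vector and $\mathrm{gap}_j\in\mathbb Z_+$ its slack at $x^*$. Let $\mathcal N\subseteq\mathbb R^E_+$ be the cone generated by the tight rows. We use two facts about it:

- **(N1)** $v\in\mathcal N$ if and only if $v\cdot d\ge0$ for every edge direction $d$ leaving $x^*$.
- **(N2)** If $v\in\mathcal N$ and $x$ is feasible for (P), then $v\cdot x^*\le v\cdot x$.

## 3 Outer Framework of the Algorithm

**Idea of the algorithm:** We keep nonnegative weights $y$ on tight rows such that the *residual cost* $v=\bar c-\sum_jy_ja_j$ stays in $\mathcal N$. Each phase makes $v$ much smaller. The same point $x^*$ minimizes every residual cost, so nothing learned about $x^*$ has to be discarded.

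Put $\kappa=32000$ and $\varepsilon=1/(4\kappa m^4U)$. The outer algorithm submits nonzero vectors of $\mathcal N$ to a subroutine, one after another.

**Definition 3.1.** A *certificate* for a submitted vector $v$ consists of coefficients $\alpha_l\ge0$ on the vectors $v_l$ submitted so far (including $v$), multipliers $\lambda_j\ge0$ on rows, and a number $\beta$, such that

$$v+\sum_l\alpha_lv_l=\sum_j\lambda_ja_j,\qquad \sum_j\lambda_j\,\mathrm{gap}_j\le\varepsilon\|v\|_1,\qquad |v\cdot x^*-\beta|\le\varepsilon\|v\|_1 .$$

At most $\kappa m$ of the $\alpha_l$ and at most $\kappa m$ of the $\lambda_j$ may be nonzero.

**Theorem 3.1.** *Certificates for $k$ adaptively submitted vectors can be computed in polynomial time. In case (a) this takes in total $O(m\log(mU))$ oracle calls and $O(m^4\log(mU)+km^2)$ arithmetic operations. In case (b) it takes in total $O(n\log(mU)+k)$ oracle calls.*

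Sections 4 and 5 prove this theorem. Here we derive Theorem 1.1 from it.

### 3.1 Detailed Algorithm

**Initialization:** Set $y=0$ and $v=\bar c$.

**General step:** While $\|v\|_1>1/4$, get a certificate for $v$. Let $y^l$ denote the weights whose residual cost is $v_l$. Put

$$\theta=m\varepsilon\|v\|_1,\qquad\alpha=1+\sum_l\alpha_l,\qquad y'=\frac1\alpha\Big(y+\sum_l\alpha_ly^l+(\lambda-\theta\mathbf 1)^+\Big).$$

**Update:** Discard rows whose vector is zero. Round $y'$ down to multiples of $2^{-b}$, where $b\ge0$ is least with $2^b\ge16m\,|\mathrm{supp}\,y'|$. The result is the new $y$.

**Lemma 3.1.** *The new $y$ is supported on tight rows. Its residual cost lies in $\mathcal N$ and has $\ell_1$ norm at most $\|v\|_1/(4mU)+1/16$.*

*Proof.* Gaps are integers, so the multipliers of the non-tight rows sum to at most $\varepsilon\|v\|_1=\theta/m$. In particular every *heavy* row, meaning one with $\lambda_j>\theta$, is tight.

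Put

$$f=\sum_j\lambda_ja_j=v+\sum_l\alpha_lv_l\in\mathcal N,\qquad f'=\sum_j\min\{\lambda_j,\theta\}\,a_j .$$

The residual cost of $y'$ is $f'/\alpha$. To show $f'\in\mathcal N$, take a short edge direction $d$ leaving $x^*$. For each tight row, $a_j\cdot d$ is a nonnegative integer.

- If $a_j\cdot d=0$ for all heavy rows, then $f'\cdot d=f\cdot d\ge0$.
- Otherwise some heavy row contributes at least $\theta$ to $f'\cdot d$. The other tight rows contribute nonnegative amounts. The non-tight rows contribute at least $-m\cdot\theta/m$ in total. Again $f'\cdot d\ge0$.

So $f'\in\mathcal N$ by (N1). Moreover,

$$\|f'/\alpha\|_1\le\kappa m\cdot\theta\cdot m=\|v\|_1/(4mU).$$

Rounding adds to the residual cost a nonnegative combination of tight rows, of norm at most $1/16$. ∎

Hence there are $O(n+\log C/\log(mU))$ phases. Since $v\ge0$ and tight rows are $0$–$1$ vectors, all weights are at most $\|\bar c\|_\infty$. Together with the rounding, this keeps $y$ and $v$ of polynomial size.

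### 3.2 Recovering Integral Solutions

When the loop stops, perform four steps.

1. Use Carathéodory's Theorem to reduce the support of $y$ to at most $m$ rows, keeping $\sum_jy_ja_j$.
2. Round the weights down to multiples of $1/(4m^2)$.
3. Apply Lemma 2.3 to the cuts, with weights scaled by $4m^2$, and scale back.
4. Use Carathéodory's Theorem again to make the support linearly independent.

This gives an uncrossed independent set $B$ of tight rows, and weights $y\ge0$, with

$$\bar c=B^Ty+w,\qquad\|w\|_1\le1/2 .$$

**Lemma 3.2.** *$B$ has $m$ rows, and $y^*=B^{-T}c$ is integral and nonnegative.*

*Proof.* Suppose $|B|<m$. Extend $B$ by lower rows to rank $m-1$. Lemma 2.2 gives a short $d$ with $Bd=0$. The integer $\bar c\cdot d=w\cdot d$ then has absolute value at most $1/2$, contradicting Lemma 2.4.

So $B$ is square and unimodular, and $y^*$ is integral. By Lemma 2.2, column $j$ of $B^{-1}$ is a short vector $d$. It satisfies $\bar c\cdot d=y_j+w\cdot d\ge-1/2$. As $\bar c\cdot d$ is a nonzero integer, it is positive. Lemma 2.4 gives $y^*_j=c\cdot d\ge0$. ∎

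*Proof of Theorem 1.1.* The restriction of $y^*$ to cuts is feasible for (D) and is supported on a chain. All rows of $B$ are tight, so $\sum_Dr_Dy_D^*=c\cdot x^*$. Hence this packing and $x^*$ are both optimal.

To compute $x^*$ we need the ranks of the at most $n$ cuts of $B$, which lattice operations have not revealed. For each such $D$, submit $a_D\in\mathcal N$. Since $\varepsilon m<1/2$, the integer nearest to $\beta$ is $a_D\cdot x^*=r_D$. Solving the system $B$ now gives $x^*$.

There are $O(n+\log C/\log(mU))$ submissions, so Theorem 3.1 gives both bounds on oracle calls. In case (a), the subroutine of Section 5.1 uses only bound rows and cuts returned by $\mathcal O$. All $y^l$ are therefore supported on $O(m\log(mU))$ rows, and one update costs $O(m^2\log(mU))$ operations. Carathéodory's reduction costs $O(m^3)$ per row. Lemma 2.3 is applied with $k=O(m\log m+\log C)$. Summing gives the remaining bounds. ∎

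## 4 Localizing an Unknown Point

We need a cutting plane routine that accepts shallow cuts and reports multipliers. We give a self-contained one in rational arithmetic. Its potential is the dual objective of the maximum volume inscribed ellipsoid problem [TKE88, KT93]; see also [Zh26] for certificates of this form. The deletion of light inequalities follows Vaidya [Va96].

Fix an unknown $\xi\in\mathbb R^n$ and rationals $R\ge2$, $0<\rho\le1$ and $\sigma>0$. Put

$$\eta=18n\sigma,\qquad \Lambda=n\log(nR/\rho).$$

A pair $(a,b)$ stands for an inequality with slack $s(x)=a\cdot x-b$. It is *admissible* if $a\ne0$, $\|a\|_1\le R$, $|b|\le R$ and $s(\xi)\ge\rho$. We start from the $2n$ inequalities of a cube, assumed admissible.

**Theorem 4.1.** *One can maintain a point $q$ and a list $I$ of at most $\kappa n$ pairs, taken from the cube and the pairs added so far, under the following operations.*

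- *Test$(a)$ declares $\pm a$ wide or thin. The zero vector is thin. If $a$ is thin, then $|a\cdot(q-\xi)|\le\eta$, and the test returns $\lambda\ge0$ with $a=\sum_{i\in I}\lambda_ia_i$ and $\sum_{i\in I}\lambda_is_i(\xi)\le\eta$.*
- *Add$(a,b)$ is allowed for an admissible pair if $s(q)\le0$, or if $a$ is wide and $s(q)\le\sigma$.*

*At most $O(\Lambda)$ additions can occur. Maintenance costs $O(n^3\Lambda)$ arithmetic operations in total, and a test costs $O(n^2)$. All numbers have size polynomial in $\Lambda$ and in the size of the data.*

### 4.1 The State and Its Potential

In this section $\|\cdot\|$ is the Euclidean or spectral norm. Each $i\in I$ carries $w_i>0$ and $z_i\in\mathbb R^n$ such that

$$\|z_i\|\le w_i,\qquad\sum_iw_ia_i=0,\qquad M=\sum_ia_iz_i^T\ \text{ is nonsingular}.$$

The number $g=\sum_iw_is_i(x)=-\sum_iw_ib_i$ does not depend on $x$, and $g\ge\rho\sum_iw_i$. With $\gamma=1/2000$, define

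$$\Phi=\ln|\det M|-g-\gamma|I| .$$

Multiplying all $(w_i,z_i)$ by $n/g$ changes $\Phi$ by $n\ln(n/g)-n+g\ge0$. We do this after every step, so that $g=n$. Then $\|M\|\le nR/\rho$, and so $\Phi\le n\ln(nR/\rho)$.

For the initial cube, of side $L\le2R$, take $w_i=1/L$ and $z_i=w_ia_i$. This gives $\Phi\ge-n\ln R-2n$. Thus only $O(\Lambda)$ steps can occur if each raises $\Phi$ by a constant.

Let $\delta=1/(12n)$. For a vector $a$, compute by bisection a rational $\ell(a)=\ell(-a)\ge0$ with

$$\|M^{-1}a\|^2\le\ell(a)^2\le(1+\delta)\|M^{-1}a\|^2 .$$

Starting from the $\ell_1$ norm, this takes $O(\log(2n))$ bisection steps. Write

$$\ell_i=\ell(a_i),\quad u_i=M^{-1}a_i/\ell_i,\quad \zeta_i=z_i/w_i,\quad p_i=w_i\ell_i,$$

$$G=\sum_ip_iu_iu_i^T,\qquad\varphi=\|G-\mathrm{Id}\|_F .$$

Then $\sum_ip_iu_i\zeta_i^T=\mathrm{Id}$ and $\sum_ip_i\le(1+\delta)\operatorname{tr}G$. We use two inequalities:

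$$\Big\|\sum_ip_iu_iy_i^T\Big\|_F^2\le\|G\|\sum_ip_i\|y_i\|^2\quad\text{for all vectors }y_i,\tag{1}$$

$$\ln|\det(\mathrm{Id}+X)|\ge\operatorname{tr}X-\|X\|_F^2\quad\text{if }\|X\|_F\le1/2.\tag{2}$$

The first is $\|AY\|_F\le\|A\|\|Y\|_F$ for the matrix $A$ with columns $\sqrt{p_i}\,u_i$. For the second, sum $\ln|1+\mu|\ge\operatorname{Re}\mu-|\mu|^2$ over the eigenvalues of $X$, and use Schur's inequality $\sum|\mu|^2\le\|X\|_F^2$.

### 4.2 Two Ways to Make Progress

**Lemma 4.1.** *If $\varphi>1/2$, changing the $z_i$ raises $\Phi$ by at least $\gamma$.*

*Proof.* We have $G-\mathrm{Id}=\sum_ip_iu_i(u_i-\zeta_i)^T$ and $\|G\|\le1+\varphi\le3\varphi$. With $\tau=\operatorname{tr}G-n$, inequality (1) gives

$$\varphi/3\le\sum_ip_i\|u_i-\zeta_i\|^2\le\operatorname{tr}G-2n+\sum_ip_i\le(2+\delta)\tau+1/12 .$$

Hence $\tau\ge\varphi/18$.

Choose a rational $t$ with $1/72\le t\varphi\le1/36$, and replace each $\zeta_i$ by $(1-t)\zeta_i+tu_i$. Since $0<t<1$, these vectors have norm at most one. The matrix $M$ becomes $M(\mathrm{Id}+t(G-\mathrm{Id}))$, and $g$ is unchanged. By (2), the gain is at least $t\varphi(1/18-t\varphi)\ge1/1728$. ∎

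Now suppose $\varphi\le1/2$. The eigenvalues of $G$ then lie in $[1/2,3/2]$, and $\sum_ip_i\le2n$. Define $q$ by

$$\sum_ip_i\nu_iu_i=0,\qquad\text{where }\ \nu_i=u_i\cdot\zeta_i-s_i(q)/\ell_i.\tag{3}$$

This linear system has the nonsingular matrix $GM^T$. Substituting $s_i(q)=s_i(\xi)+a_i\cdot(q-\xi)$ yields

$$GM^T(q-\xi)=\sum_i\big(p_i\,u_i\cdot\zeta_i-w_is_i(\xi)\big)u_i .$$

The right side has norm at most $2n+g=3n$. Therefore

$$|a\cdot(q-\xi)|\le6n\,\ell(a)\quad\text{for all }a.\tag{4}$$

Take a pair $(a,b)$, a vector $\zeta$ with $\|\zeta\|\le1$, and a number $t$ with $|t|\le1/6$. Put $u=M^{-1}a/\ell(a)$. The corresponding *move* multiplies each $(w_i,z_i)$ by $1+\mu_i$, where $\mu_i=-t\,u_i^TG^{-1}u$. It then adds $(t/\ell(a))(1,\zeta)$ to the weights of $(a,b)$. Note that $|\mu_i|\le1/3$.

**Lemma 4.2.** *A move preserves $\sum_iw_ia_i=0$, and changes $\ln|\det M|-g$ by at least*

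$$t\,\big(u\cdot\zeta-s(q)/\ell(a)\big)-9t^2 .$$

*Proof.* The sum $\sum_iw_ia_i$ changes by $M(\sum_ip_i\mu_iu_i+tu)=0$. The new matrix is $M(\mathrm{Id}+X)$, where

$$X=\sum_ip_i\mu_iu_i\zeta_i^T+tu\zeta^T .$$

Since $\sum_ip_i\mu_i^2=t^2u^TG^{-1}u\le2t^2$, inequality (1) gives $\|X\|_F\le(\sqrt3+1)|t|\le3|t|$.

Evaluating the change $\Delta g$ at the point $q$, we obtain

$$\operatorname{tr}X-\Delta g=\sum_ip_i\mu_i\nu_i+t\big(u\cdot\zeta-s(q)/\ell(a)\big).$$

The sum vanishes by (3). Now apply (2). ∎

### 4.3 Proof of Theorem 4.1

**Testing.** Declare $a$ thin if $\ell(a)<3\sigma$. Then (4) gives $|a\cdot(q-\xi)|\le\eta$. The multipliers

$$\lambda_i=3\sigma w_i+z_i\cdot M^{-1}a$$

lie in $[0,6\sigma w_i]$. They satisfy $\sum_i\lambda_ia_i=a$ and $\sum_i\lambda_is_i(\xi)\le6\sigma g\le\eta$.

**Adding.** An allowed pair has $s(q)\le\ell(a)/3$. Move with $\zeta=u$ and $t=1/36$. Since $\|u\|^2\ge12/13$, Lemma 4.2 shows that $\Phi$ rises by at least $1/144-\gamma$.

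**Cleaning up.** Initially and after each addition, apply the first applicable rule below until none applies.

1. If $\varphi>1/2$, use Lemma 4.1.
2. If some $j$ has $p_j\le\gamma/8$ and $s_j(q)<0$, move on the pair $j$ with $\zeta=u_j$ and $t=1/36$. The list does not grow, and $\Phi$ rises by at least $1/144$.
3. If some $j$ has $p_j\le\gamma/8$ and $s_j(q)\ge0$, move on the pair $j$ with $\zeta=\zeta_j$ and $t=-p_j/(1-p_ju_j^TG^{-1}u_j)$. Then $w_j$ and $z_j$ become zero, and $j$ is deleted. As $|t|\le\gamma/4$, the potential rises by at least $\gamma-|t|-9t^2\ge\gamma/2$.

When no rule applies, $|I|\le2n/(\gamma/8)=\kappa n$. So the list always has $O(n)$ members, and each step costs $O(n^3)$ operations. Each step raises $\Phi$ by at least $\gamma/2$.

**Keeping numbers small.** After a step and its rescaling, $|\det M|\ge2^{-O(\Lambda)}$ and $\|M\|\le nR/\rho$. Hence $\|M^{-1}\|\le2^{O(\Lambda)}$.

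Round each $w_i$ up, and each entry of $z_i$ towards zero, to a multiple of $2^{-k}$. For the rounded data let $d=M^{-1}\sum_iw_ia_i$, so that $\|d\|_1\le2^{O(\Lambda)-k}$. Replace $w_i$ by $w_i-z_i\cdot d$, and then $z_i$ by $(1-\|d\|_1)z_i$. This restores $\sum_iw_ia_i=0$ and preserves $\|z_i\|\le w_i$. Finally rescale to $g=n$.

The loss in $\Phi$ is at most $2^{O(\Lambda)-k}$, which is below $\gamma/4$ for a suitable $k=O(\Lambda)$. Each step thus still gains $\gamma/4$. The new state is computed from the rounded numbers and the listed pairs alone, so sizes do not accumulate. ∎

## 5 Computing the Certificates

We prove Theorem 3.1 using one instance of the routine of Section 4 for all submissions. Its parameters are

$$R=2m^2U,\qquad\rho=\varepsilon/(144m^2U),\qquad\sigma=4\rho .$$

Thus $2\rho\le\eta$, $2mU\eta\le\varepsilon$ and $\Lambda=O(n\log(mU))$. For the current submission write $\hat v=v/\|v\|_1\ge0$.

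### 5.1 Arbitrary Lattices

Take $\xi=x^*$. A row $a\cdot x\ge b$ is used as the admissible pair $(a,b-\rho)$. The lower and upper rows give the initial cube. While $\hat v$ is wide, do the following.

**Step 1:** If a cube pair has $s(q)\le0$, add it and start again.

**Step 2:** Call $\mathcal O(q+\rho\mathbf 1)$. If it returns $D$, then $S_D\ne\emptyset$, so $a_D\cdot q<r_D-\rho$. Add $(a_D,r_D-\rho)$ and start again.

**Step 3:** Otherwise (N2) gives $\hat v\cdot x^*\le\hat v\cdot q+\rho$. Let $t$ be the least multiple of $\rho$ with $t\ge\hat v\cdot q+2\rho$. The pair $(-\hat v,-t)$ is admissible and has $s(q)\le\sigma$. Add it.

Once $\hat v$ is thin, we have $\hat v=\sum_i\lambda_ia_i$. Move the terms coming from Step 3 to the left, and multiply by $\|v\|_1$. The gap of a row is at most the slack of its pair at $\xi$, and $\eta\le\varepsilon$. So, with $\beta=v\cdot q$, this is a certificate.

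Every oracle call is followed by an addition. Theorem 4.1 now gives case (a) of Theorem 3.1.

### 5.2 Distributive Lattices

Let $\chi_D\in\{0,1\}^V$ be the incidence vector of the ideal $D$. Suppose $\Pi=\sum_Dy_D\chi_D$ with $y\ge0$. For $s\ge0$, the level set $\{i\in V:\Pi_i>s\}$ is empty or a cut. For a function $\psi$ on $\mathcal L$, put $\psi(\emptyset)=0$ and

$$\hat\psi(\Pi)=\int_0^\infty\psi(\{i:\Pi_i>s\})\,ds .$$

We use the standard uncrossing inequality for the Lovász extension [Lo83]:

$$\hat\psi(\Pi)\le\sum_Dy_D\psi(D)\quad\text{if $\psi$ is submodular on }\mathcal L.\tag{5}$$

The next lemma is a case of Frank's separation theorem [Fr82].

**Lemma 5.1.** *There is $\xi\in\mathbb R^V$ with $r_D\le\chi_D\cdot\xi\le a_D\cdot x^*$ for all $D$. It satisfies $\|\xi\|_\infty\le mr_{\max}$.*

*Proof.* Let $\psi(D)=a_D\cdot x^*$, which is submodular. If no $\xi$ exists, Farkas' Lemma gives $y,y'\ge0$ with

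$$\sum_Dy_D\chi_D=\sum_Dy'_D\chi_D=\Pi,\qquad\sum_Dy_Dr_D>\sum_Dy'_D\psi(D).$$

But (5) gives $\sum_Dy_Dr_D\le\hat r(\Pi)\le\hat\psi(\Pi)\le\sum_Dy'_D\psi(D)$, a contradiction.

All values $\chi_D\cdot\xi$ lie in $[0,mr_{\max}]$. Each coordinate of $\xi$ is such a value or a difference of two. ∎

We localize this $\xi$ instead of $x^*$. Three kinds of pairs occur.

- **Cube pairs** describe $[-mU,mU]^V$. Each has slack at least $1$ at $\xi$.
- **Cut pairs** are $(\chi_D,r_D-\rho)$.
- **Cost pairs** are $(-\pi,-t)$, where $\pi=\sum_Ty_T\chi_T$ with $y\ge0$. Each comes with a vector $f$, either zero or a normalized submission, such that $\sum_Ty_Ta_T\le f$ and $f\cdot x^*\le t-\rho$.

For a cost pair, Lemma 5.1 gives

$$\pi\cdot\xi\le f\cdot x^*\le t-\rho.\tag{6}$$

So pairs of all three kinds have slack at least $\rho$ at $\xi$. For a submission $v$, repeat the following.

**Step 1:** If a cube pair has $s(q)\le0$, add it and start again.

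**Step 2:** If some $T$ has $S_T=\emptyset$ and $\chi_T\cdot q\ge\rho$, add the cost pair $(-\chi_T,-\rho)$ with $f=0$, and start again.

**Step 3:** Find an optimal $x$ and a basic optimal dual solution $y$ of

$$\min\{\hat v\cdot x:\ x\ge0,\ \ a_T\cdot x\ge\chi_T\cdot q-\rho\ \ \forall T\in\mathcal L\}.\tag{7}$$

Cuts with empty sets have negative right-hand sides here. So (7) is feasible, and $y$ does not use such cuts. Put $\pi=\sum_Ty_T\chi_T$. Then

$$\sum_Ty_Ta_T\le\hat v,\qquad\sum_Ty_T\le1,\qquad\hat v\cdot x\le\pi\cdot q .$$

**Step 4:** Call $\mathcal O(x+2\rho\mathbf 1)$. If it returns $D$, then $\chi_D\cdot q+\rho\le a_D\cdot x+2\rho<r_D$. Add the cut pair of $D$ and start again.

**Step 5:** Otherwise Lemma 5.1 and (N2) give

$$\pi\cdot\xi\le\hat v\cdot x^*\le\pi\cdot q+2\rho.\tag{8}$$

If $\pi$ is thin, stop. If it is wide, let $t$ be the least multiple of $\rho$ with $t\ge\pi\cdot q+3\rho$. Add the cost pair $(-\pi,-t)$ with $f=\hat v$; it has $s(q)\le\sigma$.

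Since $q$ lies in the cube and $\|\pi\|_1\le n$, all these pairs respect the bound $R$. Every oracle call except the last of each submission is followed by an addition. Hence $k$ submissions take $O(n\log(mU)+k)$ calls.

Steps 2 and 3 do not involve $r$ and make no call to $\mathcal O$. Step 2 minimizes the submodular function $(\|q\|_1+1)|S_T|-\chi_T\cdot q$. Separation for (7) is also a submodular minimization over the ideals of $V$. Such minimizations take polynomial time. So does finding optimal primal and basic optimal dual solutions of a rational LP from a routine that returns violated rows [GLS88, Chapters 6 and 10]. Because $y$ is basic, its size is polynomial in $m$ and the size of $\hat v$, independently of $q$.

**Lemma 5.2.** *When Step 5 stops, the test multipliers yield a certificate for $v$.*

*Proof.* The test writes $\pi$ as a combination of the listed normals, with multipliers $\lambda_i\ge0$ and $\sum_i\lambda_is_i(\xi)\le\eta$. Define

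$$\Pi=\pi+\sum_{\text{cost pairs}}\lambda_i\pi_i,\qquad F=\hat v+\sum_{\text{cost pairs}}\lambda_if_i,\qquad\Pi'=\sum_{\text{cut pairs}}\lambda_i\chi_{D_i}.$$

The difference $\Pi-\Pi'$ comes from cube pairs, whose slacks are at least $1$. Therefore $\|\Pi-\Pi'\|_1\le\eta$.

Let $Y_T$ be the measure of the set of levels $s\ge0$ at which the level set of $\Pi$ is the cut $T$. Then $Y$ is supported on at most $n$ cuts, and $\sum_TY_T\chi_T=\Pi$. Applying (5) to each coordinate of $a_T$ gives $\sum_TY_Ta_T\le F$. Put the surplus on the lower rows.

This writes $F$ as a nonnegative combination of at most $n+m$ rows. Its weighted gap is

$$F\cdot x^*-\sum_TY_Tr_T=(F\cdot x^*-\Pi\cdot\xi)+\hat\psi(\Pi),\qquad\text{where }\ \psi(T)=\chi_T\cdot\xi-r_T .$$

For the first term, (8) and thinness give $\hat v\cdot x^*-\pi\cdot\xi\le\eta+2\rho$. By (6), each cost pair has $f_i\cdot x^*-\pi_i\cdot\xi\le s_i(\xi)$. So the first term is at most $2\eta+2\rho\le3\eta$.

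For the second term, $\psi$ is submodular with values in $[0,mU]$. By (5),

$$\hat\psi(\Pi')\le\sum_{\text{cut pairs}}\lambda_i\psi(D_i)\le\eta .$$

The level sets of $\Pi$ and $\Pi'$ agree except on a set of levels of measure at most $\|\Pi-\Pi'\|_1$. Hence $\hat\psi(\Pi)\le\eta+mU\eta$.

The weighted gap is thus at most $(4+mU)\eta\le2mU\eta\le\varepsilon$. Also, (8) and thinness give $|\hat v\cdot x^*-\pi\cdot q|\le\eta$. Multiplying by $\|v\|_1$ gives a certificate with $\beta=\|v\|_1\,\pi\cdot q$. ∎

This completes the proofs of Theorems 3.1 and 1.1.

## 6 Lower Bounds

*Proof of Theorem 1.2.* We use three families of instances. Within each family only the ranks vary, and different instances have different unique optima. We fix a deterministic oracle for each instance. By averaging over the random bits, some deterministic algorithm solves two thirds of a family, so it has at least that many different transcripts. Costs are $1$ unless stated otherwise.

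**A linear bound.** For $k\le m$, take the chain of singletons $\{1\}\prec\dots\prec\{k\}$ with ranks $t\in\{0,1\}^k$. The oracle returns the first violated cut.

Let $Z$ be the set of cuts returned in a run. Lowering all ranks outside $Z$ to zero changes no answer, so $Z$ determines the transcript. Fewer than $k/2$ calls therefore give at most $2^{k-1}$ transcripts. So at least $k/2$ calls are needed.

**Part (a).** Order the pairs $(e,j)$, with $e\in E$ and $1\le j\le r_{\max}$, lexicographically. Give $(e,j)$ the set $\{e\}$ and the rank $\min\{j,t_e\}$, where $t\in\{0,\dots,r_{\max}\}^E$. The optimum is $t$.

The oracle finds the first $e$ with $x_e<t_e$ and returns $(e,\lfloor x_e\rfloor+1)$, whose rank is $\lfloor x_e\rfloor+1$. A query has at most $m+1$ possible answers. Hence $\Omega(m\log(r_{\max}+1)/\log m)$ calls are needed. With the linear bound, this proves (a). (Repeated rows also play a role in [DVZ26, Proposition 1.4].)

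**Part (b).** Let $p=\lfloor k/2\rfloor$ and $Q=p^2$. If $p<2$ or $r_{\max}<Q$, the linear bound suffices. Otherwise let $s=\min\{p,\lfloor\log_Qr_{\max}\rfloor\}$.

Take the product of chains $\{1,\dots,p\}\times\{0,\dots,s\}$, with the distinct sets

$$S_{(i,j)}=\{e_i,f_1,\dots,f_j\}.$$

Conditions (C1) and (C2) hold. There are $p+s\le k$ elements in use, and chains have at most $p+s$ cuts.

Choose digits $d_{il}\in\{(i-1)p,\dots,ip-1\}$ for $1\le i\le p$ and $1\le l\le s$, and put

$$r_{(i,j)}=\sum_{l=1}^{j}d_{il}\,Q^{s-l}<Q^s\le r_{\max}.$$

The increments in $j$ increase with $i$, so $r$ is supermodular.

Give each $f_l$ cost $p+1$. A feasible $x$ with $\sum_lx_{f_l}=\phi$ costs at least $\sum_ir_{(i,s)}+\phi$. So the unique optimum has $x_{e_i}=r_{(i,s)}$ and is zero elsewhere. It determines all digits, and the family has $p^{ps}$ members.

The oracle returns the violated cut $D=(i,j)$ with least $j$, breaking ties by least $i$. Then $j\ge1$ and $(i,j-1)$ is not violated, so

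$$a_D\cdot x<r_D<a_D\cdot x+Q^{s-j+1}.$$

As $r_D$ is a multiple of $Q^{s-j}$, it has at most $Q$ possible values. A query thus has at most $psQ+1\le p^4+1$ possible answers. So $\Omega(ps)$ calls are needed, which proves (b). ∎

## 7 Final Thoughts

Theorems 1.1(a) and 1.2(a) determine the number of separations needed for WACP, as a function of $m$ and $r_{\max}$, up to a factor $O(\log m)$. Several questions remain. Can this factor be removed? Is the additive $\log C$ in Theorem 1.1(b) necessary? Does a bound nearly linear in $h$ hold for lattices that are not distributive, where the proof of Lemma 5.1 does not apply? Finally, our algorithms query fractional points. Can a combinatorial algorithm match their number of calls?
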